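# What the Gram–Schmidt step discards: a conservation law for saddle dynamics on planar harmonic landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual scheme for high-index saddle dynamics (HiSD) orthonormalizes its directional vectors at each step and discards the normalization factors. We ask when, in the continuous limit, the product of these factors depends only on the endpoints of the trajectory. For energies with a nondegenerate saddle of the target index, this happens exactly when the dimension is two and the energy is harmonic. HiSD then follows the geodesics of a flat metric. For a planar harmonic polynomial of degree at least two plus finitely many logarithmic charges, we deduce that HiSD converges to a critical point from every initial position, for all relaxation parameters and all but finitely many initial directions. If the critical points are nondegenerate, then for almost every initial position the scheme with a small step $\tau$ finds the same saddle as HiSD, except for directions within $O(\tau)$ of the exceptional ones. For harmonic energies on domains of the two-sphere, with equal relaxation parameters, a periodic orbit of the constrained HiSD that traces a Jordan curve divides the area in the ratio $1:7$ or $1:1$.

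## 1. Introduction

High-index saddle dynamics [14] searches for an index-$k$ saddle point of an energy $E$ on an open set $\Omega\subset\mathbb R^d$. With $F=-\nabla E$, $J=-\nabla^2E$ and relaxation parameters $\beta,\gamma>0$, it reads

$$
\dot x=\beta\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\qquad
\dot v_i=\gamma\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i,\tag{1.1}
$$

where $v_1,\dots,v_k$ are orthonormal. For $k=1$ it is the gentlest ascent dynamics [6].

### 1.1. Motivation

The scheme of [13] omits the Lagrange multiplier terms in (1.1):

$$
\begin{aligned}
x_n&=x_{n-1}+\tau\beta\Big(I-2\sum_{j=1}^kv_{j,n-1}v_{j,n-1}^\top\Big)F(x_{n-1}),\\
\tilde v_{i,n}&=v_{i,n-1}+\tau\gamma J(x_{n-1})v_{i,n-1},\\
v_{i,n}&=Y_{i,n}^{-1}\Big(\tilde v_{i,n}-\sum_{j<i}(\tilde v_{i,n}^\top v_{j,n})v_{j,n}\Big).
\end{aligned}\tag{1.2}
$$

Here $Y_{i,n}>0$ normalizes $v_{i,n}$. Zhang, Zhang and Zheng [15] showed that orthonormalization restores the omitted terms, and obtained $O(\tau)$ errors on bounded time intervals. A key step is the expansion
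$$Y_{i,n}=1+\tau\gamma v_{i,n-1}^\top J(x_{n-1})v_{i,n-1}+O(\tau^2).$$
It implies that the product of all factors discarded up to time $t$ tends, as $\tau\to0$, to

$$
M(t)=\exp\Big(\gamma\int_0^t\sum_{i=1}^kv_i^\top J(x)v_i\,dt'\Big).
$$

Such products are familiar from the computation of Lyapunov exponents [4]. In HiSD, however, the directional vectors also steer the position. This suggests a question: *when is $M(t)$ determined by $x(0)$ and $x(t)$ alone, and what does this imply about where the search ends?*

The known results on the end of the search are mostly local. Quantitative local convergence is proved in [9] for the flow and in [5, 8] for discretizations. Levitt and Ortner [7] prove convergence within a bounded component of a sublevel set of $\|F\|$ on which the Hessian is nonsingular of index one. They need $\gamma/\beta$ to be large and the initial direction to be close to the lowest eigenvector. They also show that stable cycling occurs already in the plane. The nonlocal result of [11] concerns a modified dynamics and gives the existence of connecting trajectories.

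### 1.2. Contribution

**(i)** We answer the first part of the question for all $1\le k<d$, assuming that $E$ has a nondegenerate index-$k$ saddle. The product depends only on the endpoints exactly for planar harmonic energies (Theorem 2.1). For these energies the law has an angular companion, which straightens the trajectories (Theorem 2.2).

**(ii)** For a nonconstant harmonic energy on any planar domain, each trajectory converges to a critical point or leaves every compact set (Theorem 3.3). If the complex gradient is rational with a pole at infinity, only finitely many directions at each initial position fail to converge (Theorem 3.6). There may be any number of saddles, and no condition is placed on $\beta,\gamma$. When the saddles are nondegenerate, convergence almost everywhere survives $C^2$-small, compactly supported perturbations that need not be harmonic (Corollary 3.7).

**(iii)** For this rational class with nondegenerate saddles, we prove that (1.2) has the same limit as (1.1) outside small arcs around the exceptional directions. For almost every initial position these arcs have length $O(\tau)$ (Theorem 4.1).

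**(iv)** We extend the angular law to the constrained HiSD on the two-sphere with $\beta=\gamma=1$, where it quantizes the area enclosed by simple periodic orbits (Theorem 5.1).

Several tools come from elsewhere. The doubled angle of the directional vector is used in [7]. A different variational reading of the gentlest ascent dynamics, through Zermelo navigation, is given in [3]. Developing maps, local models at singular points and angle counts on geodesic loops are standard for flat surfaces and meromorphic connections [1, 2, 10]. To our knowledge, their connection with saddle dynamics is new.

## 2. Conservation laws of HiSD

Throughout, $E\in C^3(\Omega)$. The letter $Q$ denotes a positive constant that may change between occurrences, and $A\asymp B$ means $A/Q\le B\le QA$. By uniqueness, a solution of (1.1) starting at a noncritical point never reaches a critical point in finite time.

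**Theorem 2.1.** *Let $1\le k<d$, and suppose that $E$ has a nondegenerate index-$k$ saddle. The following are equivalent.*

*(a) There is a $C^1$ function $\Phi$ on $\{F\ne0\}$ such that $\log M(t)=\Phi(x(t))-\Phi(x(0))$ for every solution starting in this set.*

*(b) $d=2$ and $\Delta E=0$.*

*In this case $M(t)^\beta\|F(x(t))\|^\gamma$ is constant.*

*Proof.* If $d=2$ and $\Delta E=0$, then $J$ and $R=I-2vv^\top$ are symmetric and traceless. Hence $JR+RJ=\operatorname{tr}(JR)I=-2(v^\top Jv)I$. Since $\dot F=\beta JRF$,
$$\frac d{dt}\log\|F\|=-\beta v^\top Jv=-\frac\beta\gamma\frac d{dt}\log M.$$
This proves (a) and the last assertion.

Conversely, assume (a) and put $u=\nabla\Phi$. Differentiation at $t=0$ gives
$$\operatorname{tr}(PC)=\beta u^\top F,\qquad C:=\gamma J+\beta(uF^\top+Fu^\top),$$
for every orthogonal projection $P$ of rank $k$. Thus all sums of $k$ eigenvalues of $C$ agree. As $k<d$, we get $C=k^{-1}\beta(u^\top F)I$.

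If $d=2$, taking the trace gives $\Delta E=0$ on $\{F\neq0\}$. This extends to the closure of that set by continuity, and is trivial in the interior of $\{F=0\}$.

Let $d\ge3$. The identity for $C$ shows that $w^\top Jw$ is constant over the unit vectors $w\perp F$. Let $x^*$ be the saddle and $e\ne0$. At $x=x^*+\epsilon J(x^*)^{-1}e$ we have $F=\epsilon e+o(\epsilon)$. Letting $\epsilon\to0$, we find that $w^\top J(x^*)w$ is constant over the unit vectors of each hyperplane. Any two vectors lie in a common hyperplane, so $J(x^*)$ is scalar. This contradicts $1\le k<d$. ∎

Until Section 5 we take $d=2$ and $k=1$. We identify $x$ with $z\in\mathbb C$ and $v$ with a unit complex number, and set
$$g=\partial_1E-i\partial_2E,\qquad h=g_zv^2,\qquad p=1+2\gamma/\beta>1.$$
Then $F=-\bar g$ and $g_{\bar z}=\Delta E/2$. For $u\in\mathbb C$ we have $(I-2vv^\top)u=-v^2\bar u$ and $Ju=-\overline{g_zu}-\frac12\Delta E\,u$. Therefore (1.1) gives

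$$
\dot z=\beta v^2g,\qquad \dot v=i\gamma(\operatorname{Im}h)v,\qquad
\frac{\dot g}g=\beta h+\frac\beta2\Delta E\,\frac{\bar v^2\bar g}{g}.\tag{2.1}
$$

A *path* is a regular piecewise $C^1$ curve in $\{g\ne0\}$ that turns at each corner by an angle in $(-\pi,\pi)$. Its *phase* is
$$\Theta=\arg z'-p\arg g(z),$$
where $\arg g$ is continuous and $\arg z'$ jumps only by the corner angles. Its *development* is $\zeta=\int g^{-p}dz$, integrated from the starting point with the same branch. In terms of the *flat length* $ds=|g|^{-p}|dz|$, we have $d\zeta/ds=e^{i\Theta}$.

**Theorem 2.2.** *Along every planar trajectory starting at a noncritical point,*
$$|\dot\Theta|\le\gamma|\Delta E|.\tag{2.2}$$
*If $E$ is harmonic, the phase is constant. The trajectory is then a reparametrized geodesic of the flat metric $\|F\|^{-p}|dz|$.*

*Proof.* We have $\Theta=2\arg v-(p-1)\arg g$. Since $(p-1)\beta=2\gamma$, the terms containing $h$ cancel by (2.1), which gives (2.2). If $E$ is harmonic, then $g$ is holomorphic. A local primitive of $g^{-p}$ is then an isometry to the Euclidean plane, and it maps paths of constant phase to straight lines. ∎

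## 3. Global convergence of HiSD

### 3.1. Exclusion of recurrence

Put $\theta_*=\min\{\pi,2\pi(p-1)\}$. We call a path *nearly straight* if its phase stays in an interval of length $\theta_*/8$. Its development is then a graph over a line, and
$$|\zeta(s)-\zeta(s')|\ge|s-s'|/2.\tag{3.1}$$
The next two lemmas require neither harmonicity nor simple connectivity.

**Lemma 3.1.** *On a closed path, extended periodically, $\sup|\Theta(t_2)-\Theta(t_1)|\ge\theta_*$, where the supremum is over parameters at most one period apart.*

*Proof.* Inscribe a fine polygon whose vertices include the corners, and perturb its vertices. This changes the phase arbitrarily little. We may thus assume that the path is a polygon whose only self-intersections are transversal double points inside edges.

Suppose that the polygon is not simple. Among its finitely many subarcs that are simple loops, choose one, $z|_{[t_1,t_2]}$, enclosing the least area. We claim that its interior angle at $z(t_1)=z(t_2)$ is less than $\pi$.

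Otherwise the polygon enters the interior of this loop just after $t_2$. Let $t_4>t_2$ be the first parameter with $z(t_4)\in z([t_1,t_4))$, and let $t_3<t_4$ be the last parameter with $z(t_3)=z(t_4)$. Then $z|_{[t_3,t_4]}$ is a simple loop in the closed region bounded by the first one, and it meets the interior of that region. It encloses less area, which proves the claim.

By the theorem of turning tangents, the increment of $\arg z'$ along the chosen loop has absolute value in $(\pi,2\pi)$. If the polygon is simple, we use the whole polygon, and this value is $2\pi$. In both cases the increment of $p\arg g$ belongs to $2\pi p\mathbb Z$. The distance between $(\pi,2\pi]$ and $2\pi p\mathbb Z$ is $\theta_*$. ∎

**Lemma 3.2.** *For each compact $K\subset\{g\ne0\}$ there is $L$ such that every nearly straight path has Euclidean length at most $L$ inside $K$. The same $L$ works for all energies sufficiently $C^1$-close to $E$ near $K$.*

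*Proof.* Fix a small $\eta>0$. Choose $r$ so that, on each disc of radius $2r$ centered in $K$, the function $g$ is defined and nonzero and $p\arg g$ varies by at most $\eta$. This choice can be made uniformly for nearby energies.

Parametrize the path by Euclidean length. Suppose that its length in $K$ exceeds a large constant depending only on $K,r,\eta$. By the pigeonhole principle there are non-corner parameters $t_1$ and $t_2\ge t_1+2r$ with $z(t_1)\in K$, with $|z(t_1)-z(t_2)|\le\eta r$, and with tangent directions differing by at most $\eta$.

On $[t_1,t_1+r]$ the tangent directions lie in an interval of length $\theta_*/8+\eta$. The chord of this arc has its direction in that interval and has length at least $r/2$. Close the path $z|_{[t_1+r,t_2]}$ by the segment from $z(t_2)$ to $z(t_1+r)$.

Each new corner turns by at most $\theta_*/8+O(\eta)$, and the phase varies by at most $\eta$ on the segment. An interval of one period contains at most two pieces of the original path. So the phase changes on it by at most $\theta_*/2+O(\eta)$, contrary to Lemma 3.1. ∎

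**Theorem 3.3.** *Suppose that the critical points of $E$ in $\Omega\subset\mathbb R^2$ are isolated. If a maximal solution on $[0,T)$ satisfies $\int_0^T|\Delta E(x(t))|\,dt<\infty$, then $x(t)$ either converges to a critical point or eventually leaves every compact subset of $\Omega$. In particular, this alternative holds for all solutions when $E$ is harmonic.*

*Moreover, a periodic solution with nonconstant position satisfies, over one period,*
$$\int|\Delta E(x(t))|\,dt\ge\pi\min\{1/\gamma,\,4/\beta\}.$$

*Proof.* The last assertion follows from (2.2) and Lemma 3.1.

For the first, assume that $x(0)$ is noncritical. By (2.2), a tail of the trajectory is nearly straight. Let $K\subset\{g\ne0\}$ be compact, and let $K'$ be a compact neighborhood of $K$ in this set. After each visit to $K$, the solution exists and stays in $K'$ for a fixed time, with speed bounded below. Visits at times tending to $T$ would force $T=\infty$ and infinite length in $K'$, contradicting Lemma 3.2.

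Thus the trajectory eventually leaves each such $K$. Any accumulation point $a\in\Omega$ must be critical. The trajectory eventually avoids each small circle about $a$, so it converges to $a$. ∎

### 3.2. Exceptional directions

**Assumption A.** The function $g$ is rational, $g(z)\to\infty$ as $z\to\infty$, and $\Omega$ is the plane without the finite poles of $g$.

This covers all energies $E=\operatorname{Re}f(z)+\sum_lq_l\log|z-b_l|$ with finitely many real charges $q_l$ and a polynomial $f$ of degree at least two. We count $\infty$ among the poles. A nondegenerate critical point is a simple zero of $g$ and is an index-1 saddle.

For harmonic $E$, the scheme (1.2) is

$$
z_{n+1}=z_n+\tau\beta v_n^2g(z_n),\qquad
v_{n+1}=v_n\frac{1-\tau\gamma\bar h_n}{|1-\tau\gamma h_n|},\qquad h_n=g'(z_n)v_n^2.\tag{3.2}
$$

We first describe the flow and the scheme near a saddle, for arbitrary $v$.

**Lemma 3.4.** *For a simple zero $a$ of $g$ there are $r_0>0$ and an open set $\mathcal T_a$ of states $(z,v)$, called a trap, with the following properties. They hold for the flow, and for the scheme with small $\tau$.*

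*(a) An orbit entering $\mathcal T_a$ stays there, and its position converges exponentially to $a$. For the flow, $v$ tends to an eigenvector for the negative eigenvalue of $\nabla^2E(a)$.*

*(b) At states outside $\mathcal T_a$ with $0<|z-a|<r_0$, the quantity $\log|z-a|$ increases at a rate bounded below by a positive constant.*

*Proof.* Write $r=|z-a|$, $\lambda=|g'(a)|$ and $c=\operatorname{Re}(g'(a)v^2)/\lambda$. For $r\le r_1$, (2.1) gives

$$
\frac d{dt}\log r=\beta\lambda c+O(r),\qquad \dot c=-2\gamma\lambda(1-c^2)+O(r).\tag{3.3}
$$

The difference quotients of (3.2) satisfy the same relations with an additional $O(\tau)$. Take $r_1$ small and set
$$\mathcal T_a=\{c<1/2,\ \ re^{\beta c/\gamma}<r_1e^{-\beta/\gamma}\},\qquad r_0=r_1e^{-3\beta/(2\gamma)}.$$

Since $c$ decreases when $|c|\le1/2$, the condition $c<1/2$ persists. Also $2c^2+c-2\le-1$ on $[-1,1/2]$, so $\log r+\beta c/\gamma$ decreases in $\mathcal T_a$ at rate at least $\beta\lambda/2$. Thus the trap is invariant and $r\to0$ exponentially. For the flow, (3.3) then gives $c\to-1$. As $\lambda c=v^\top\nabla^2E(a)v$, this proves (a).

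Outside the trap, $r<r_0$ implies $c\ge1/2$, and (3.3) gives (b). ∎

We next treat the poles. Let $\mathcal D$ be a union of small open discs about the zeros of $g$. Let $D(z)$ be the distance to the set of zeros and finite poles, and put
$$\rho=D|g|^{-p},\qquad \sigma=\frac2{1+p}=\frac{\beta}{\beta+\gamma}\in(0,1).$$
At a finite pole $b$ of order $\mu$, use the coordinate $y=z-b$ and set $\nu=\mu p+1$. At infinity, with order $\mu$, use $y=1/z$ and set $\nu=\mu p-1$. In both cases $\nu>0$ and $\rho\asymp|y|^\nu$. The inequalities $\mu\pm1\le\sigma(\mu p\pm1)\le2\mu$ give

$$
\rho\le Q,\qquad |g|/D\le Q\rho^{-\sigma},\qquad \rho^{-\sigma}\le Q|g|^2\qquad\text{on }\Omega\setminus\mathcal D.\tag{3.4}
$$

**Lemma 3.5.** *Under Assumption A, consider nearly straight paths avoiding $\mathcal D$, parametrized by flat length $s\in[0,S]$.*

*(a) They satisfy $S\le Q$. If $\rho\ge\delta>0$ along the path, then $\int_0^S\rho^{-1-\sigma}ds\le Q\delta^{-\sigma}$.*

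*(b) Fix the starting point $z_0$ and a branch of $g^{-p}$ there. There are a finite set $\Lambda\subset\mathbb C$ and $\rho_0>0$ such that, whenever $\rho(z(s))<\rho_0$,*
$$\rho(z(s))\asymp|\zeta(s)-\omega|\quad\text{for some }\omega\in\Lambda.$$
*Each $\omega$ is an integral of $g^{-p}dz$ from $z_0$ to a pole.*

*All constants are independent of the path, except that those in (b) may depend on $z_0$.*

*Proof.* Near a pole, termwise integration shows that every branch of $g^{-p}dz$ has a primitive $e^{i\alpha}y^\nu\psi(y)$. Here $\alpha$ is real and $\psi$ is a fixed holomorphic function with $\psi(0)\ne0$. Choose $r$ so that the discs $|y|\le2r$ about the poles are disjoint, avoid $\overline{\mathcal D}$, and satisfy $|\psi/\psi(0)-1|<1/2$.

An *excursion* is a maximal subpath in one of the discs $|y|<2r$ that reaches $|y|<r$. On an excursion,
$$\zeta=\omega+e^{i\alpha}y^\nu\psi(y),\qquad|\zeta-\omega|\asymp\rho,\tag{3.5}$$
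with $\omega$ constant.

Let $K$ be the complement of $\mathcal D$ and of the discs $|y|<r$ in the Riemann sphere. By Lemma 3.2, the length of the path in $K$ is bounded. Unless the whole path is one excursion, each excursion crosses an annulus $r\le|y|\le2r$ contained in $K$. So the number of excursions is bounded. By (3.1) and (3.5), each has bounded flat length, and hence $S\le Q$.

Let $s_*$ minimize $|\zeta-\omega|$ on the closure of an excursion. There
$$|s-s_*|\le2|\zeta(s)-\zeta(s_*)|\le4|\zeta(s)-\omega|\le Q\rho.$$
Thus $\rho\ge\max\{\delta,|s-s_*|/Q\}$, and the excursion contributes at most $Q\delta^{-\sigma}$ to the integral. The part in $K$ contributes a bounded amount, and $\delta\le Q$ by (3.4). This proves (a).

For (b), decrease $r$ so that $z_0$ lies outside the discs $|y|\le2r$, and put $\rho_0=\min_K\rho$. By (3.5), it remains to show that only finitely many $\omega$ occur.

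The development of an excursion is a graph over a line and does not contain $\omega$. It therefore misses a half-line from $\omega$, so $\arg(\zeta-\omega)$ changes by at most $2\pi$. By (3.5), the change of $\arg y$ is bounded. Each completed excursion is thus homotopic in $\{g\ne0\}$ to a path of bounded length on the circle $|y|=2r$.

Make this replacement for all excursions before the given one. Then join the entry point of the given one, along its circle, to a fixed base point. We obtain a curve of bounded length in $K$, and its homotopy class in $\{g\ne0\}$ determines $\omega$. Such curves represent only finitely many classes. ∎

**Theorem 3.6.** *Let Assumption A hold and let $\beta,\gamma>0$. For every $x_0\in\Omega$ there is a finite set $X(x_0)\subset\mathbb S^1$ such that $x(t)$ converges to a critical point exactly when $v_0\notin X(x_0)$.*

*If $E$ is a harmonic polynomial of degree $m+1\ge2$ and $\gamma\ge\beta/2$, then $X(x_0)$ consists of at most $m$ pairs $\pm v_0$.*

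**Remark.** Degenerate critical points, such as monkey saddles, are allowed here. If $x_0$ is noncritical and the limit is nondegenerate, Lemma 3.4(b) forces the orbit into the trap. The position then converges exponentially, and $v$ finds the unstable direction.

*Proof.* We may assume that $x_0$ is noncritical.

**Step 1: Finiteness.** Choose $\mathcal D$ so that $z_0\notin\overline{\mathcal D}$ and $\operatorname{Re}\big(p(z-a)g'/g\big)>1$ on the disc about each zero $a$. This is possible because $p>1$.

Put $q=\dot z/(z-a)$, so that $\frac d{dt}\log|z-a|=\operatorname{Re}q$. Constancy of the phase gives
$$\frac d{dt}\arg q=\operatorname{Im}\Big[q\Big(p(z-a)\frac{g'}g-1\Big)\Big].$$
When $\operatorname{Re}q=0$ inside the disc, it follows that
$$\frac d{dt}\operatorname{Re}q=-|q|^2\operatorname{Re}\Big(p(z-a)\frac{g'}g-1\Big)<0.$$
Hence $|z-a|$ has no local minimum in the disc, and a trajectory that enters $\mathcal D$ never leaves it.

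By Theorem 3.3 and connectedness, a trajectory that does not converge to a zero tends to a pole. It therefore avoids $\mathcal D$, and $\rho\to0$ along it. By Lemma 3.5, its development $se^{i\Theta_0}$ tends to a nonzero point of $\Lambda$. Since $\Theta_0=2\arg v_0-(p-1)\arg g(z_0)$, only finitely many $v_0$ are possible.

**Step 2: The count for polynomials.** Now $p\ge2$. We claim that no Jordan curve consists of one or two arcs of trajectories, traversed in either direction. Such a curve has no cusp, because a geodesic is determined by a point and a tangent. Its phase increment is the sum of at most two corner angles, so its absolute value is less than $2\pi$. But the increment also equals $\pm2\pi-2\pi pj$ for an integer $j$, which has absolute value at least $2\pi$.

The exceptional trajectories from $z_0$ are consequently simple arcs to infinity that meet only at their endpoints. If there are $N\ge2$ of them, they cut the plane into $N$ simply connected sectors.

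Suppose that a sector contains no zero of $g$. Apply Cauchy's theorem to $g^{-p}$ on its part in $|z|<R$. The circular arcs contribute $O(R^{1-mp})\to0$, so the integrals along its two sides agree. Their initial phases, and therefore their initial tangents, then agree, which is impossible. Each sector thus contains a zero, and $N\le m$. ∎

**Corollary 3.7.** *Let Assumption A hold, let all critical points be nondegenerate, and let $K_0\subset\Omega$ be compact. Fix $\beta,\gamma>0$. If $\phi\in C^3$ is supported in $K_0$ and $\|\phi\|_{C^2}$ is sufficiently small, then HiSD for $E+\phi$ converges to an index-1 saddle for almost every $(x_0,v_0)$.*

*Proof.* The critical points of $E+\phi$ are saddles, one near each zero $a$. Measure $r$ from the perturbed saddle, keeping the definitions of $\lambda$ and $c$. Then (3.3) holds with an additional $O(\|\phi\|_{C^2})$, so the assertions of Lemma 3.4 about positions remain valid.

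A trajectory from a noncritical point that enters no trap eventually stays at distance at least $r_0/2$ from the original zeros. Consider this tail. As long as it is nearly straight for $E+\phi$, Lemma 3.2 bounds the time it spends in $K_0$, uniformly in $\phi$. By (2.2), its phase has then varied by at most $Q\|\phi\|_{C^2}<\theta_*/16$. By continuity the whole tail is nearly straight, and $\int|\Delta\phi|\,dt<\infty$. Theorem 3.3 shows that it tends to a pole.

Such a trajectory eventually coincides with an exceptional trajectory of $E$. The exceptional states of $E$ form a null set by Theorem 3.6 and Fubini's theorem. So does the union of their preimages under the perturbed flow at rational times. ∎

## 4. Convergence of the scheme and examples

### 4.1. Convergence to the same saddle

Trajectories with nearly exceptional directions pass close to a pole, where the constants in finite-time error estimates deteriorate. We estimate the error in the phase instead.

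**Theorem 4.1.** *Let Assumption A hold, let all critical points be nondegenerate, and fix $\beta,\gamma>0$.*

*(a) There are $c_1,\tau_0>0$ such that, for $\tau\le\tau_0$, every infinite orbit of (1.2) with $\sup_n\|F(x_n)\|\le c_1\tau^{-1/2}$ has $x_n$ converging to a saddle.*

*(b) For each noncritical $x_0$ there are $Q,\tau_0>0$ such that*
$$\tau\le\tau_0,\quad\operatorname{dist}(v_0,X(x_0))\ge Q\tau^\kappa\quad\Longrightarrow\quad\lim_{n\to\infty}x_n=\lim_{t\to\infty}x(t).$$
*Here one can take $\kappa=(\beta+\gamma)/(2\beta+\gamma)$ for every such $x_0$, and $\kappa=1$ for $x_0$ outside a countable union of analytic curves.*

*Proof.* We take $r_0$ in Lemma 3.4 to be the same for all zeros.

**Step 1: The discrete phase.** Fix a small $r_*>0$, and let $\mathcal D$ have radii $r_*/2$. Suppose that for $n<N$ the point $z_n$ is at distance at least $r_*$ from the zeros and satisfies $\rho(z_n)\ge\delta$. Suppose also that $\tau\delta^{-\sigma}\le c_0$ for a small constant $c_0$. By (3.4),
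$$\epsilon_n:=\tau|g(z_n)|/D(z_n)\le Q\tau\rho(z_n)^{-\sigma}\le Qc_0.$$

Since $g$ is rational, $|g'|\le Q|g|/D$ and $|g''|\le Q|g|/D^2$. In particular $\tau|h_n|\le Q\epsilon_n$, and the step is defined. The edge $[z_n,z_{n+1}]$ has length $\beta\epsilon_nD(z_n)$. Hence it avoids $\mathcal D$, and $D$, $|g|$ and $\rho$ change on it by bounded factors. Its flat length is $\ell_n\asymp\epsilon_n\rho(z_n)$. Expanding (3.2) gives

$$
\arg\frac{v_{n+1}}{v_n}=\tau\gamma\operatorname{Im}h_n+O(\epsilon_n^2),\qquad
\arg\frac{g(z_{n+1})}{g(z_n)}=\tau\beta\operatorname{Im}h_n+O(\epsilon_n^2).
$$

The phase at the start of this edge is $\Theta_n=2\arg v_n-(p-1)\arg g(z_n)$, and along the edge it is $\Theta_n+O(\epsilon_n)$. The first-order terms cancel in $\Theta_{n+1}-\Theta_n$, so
$$|\Theta_{n+1}-\Theta_n|\le Q\epsilon_n^2\le Q\tau\rho(z_n)^{-1-\sigma}\ell_n.$$
Let $s_n$ be the flat length of the polygon up to $z_n$. On the edge starting at $z_n$ we obtain

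$$
|\Theta(s)-\Theta_0|\le Q\tau\Big(\rho(z(s))^{-\sigma}+\int_0^{s_n}\rho^{-1-\sigma}ds'\Big).\tag{4.1}
$$

If the polygon up to $z_n$ is nearly straight, Lemma 3.5(a) bounds the right side by $Q\tau\delta^{-\sigma}$, with $Q$ independent of $n$. For small $c_0$ this is at most $\theta_*/16$. By induction, the polygon up to $z_N$ is nearly straight and
$$|\Theta-\Theta_0|\le Q\tau\delta^{-\sigma},\qquad s_N\le Q.\tag{4.2}$$

The set $\{\rho\ge\delta\}\setminus\mathcal D$ is compact in $\{g\neq0\}$. So for fixed $\tau$ and $\delta$ the lengths $\ell_n$ are bounded below. The hypotheses of this step therefore cannot hold for all $N$.

**Step 2: Proof of (a).** We have $\tau|g|/D\le Q\tau(1+|g|^2)$ throughout $\{g\ne0\}$. For small $\tau_0$ and $c_1$, a step of the given orbit thus at most halves the distance to any zero.

Suppose that the orbit starts at a noncritical point and enters no trap. By Lemma 3.4(b), it eventually stays at distance at least $r_*=r_0/2$ from the zeros. On this tail, (3.4) gives $\tau\rho^{-\sigma}\le Qc_1^2$. For small $c_1$ this contradicts Step 1.

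**Step 3: Directions that miss all traps.** Fix $z_0$, and let $r_*\le r_0/2$ be at most its distance to the zeros. We shall choose $\delta=\delta(\tau)$ so that $\delta\to0$ and $\tau\delta^{-\sigma}\to0$.

Consider an orbit that enters no trap for as long as it is defined. While $\rho(z_n)\ge\delta$, the bound on the steps and Lemma 3.4(b) keep the iterates at distance at least $r_*$ from the zeros. By Step 1 there is a first $N$ with $\rho(z_N)<\delta$. Put $S=s_N$.

The polygon leaves a fixed neighborhood of $z_0$, so $S\asymp1$. Lemma 3.5(b) gives $\omega\in\Lambda$ with $|\zeta(S)-\omega|\le Q\delta$. Hence

$$
|Se^{i\Theta_0}-\omega|\le Q\delta+\int_0^S|\Theta-\Theta_0|\,ds.\tag{4.3}
$$

Take $\delta=\tau^{1/(1+\sigma)}$. Then (4.2) and (4.3) show that $\omega\ne0$ and

$$
\big|e^{i\Theta_0}-\omega/|\omega|\big|\le Q\tau^\kappa\tag{4.4}
$$

with $\kappa=1/(1+\sigma)=(\beta+\gamma)/(2\beta+\gamma)$.

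Call $z_0$ *generic* if $0\notin\Lambda$ and no ray from the origin contains two points of $\Lambda$. On a small disc, let $G$ be a primitive of $g^{-p}$. The integrals from a point $z_0$ of the disc to the poles have the form $\omega_l-G(z_0)$, with countably many constants $\omega_l$. So the nongeneric points lie in the preimages under $G$ of countably many lines.

For generic $z_0$ take $\delta=\tau$ instead. By (4.2) and (4.3), the development lies within $Q\tau^{1-\sigma}$ of the ray through $\omega$. It therefore keeps a fixed distance from the other points of $\Lambda$. Since the development is bounded, Lemma 3.5(b) gives $|\zeta(s)-\omega|\le Q\rho(z(s))$ for all $s$. Also $|\zeta(S)-\omega|\le Q\delta\le Q\rho(z(s))$. By (3.1), we conclude that
$$S-s\le Q\rho(z(s)).$$
Integrating (4.1) now yields

$$
\int_0^S|\Theta-\Theta_0|\,ds\le Q\tau\int_0^S\big(\rho^{-\sigma}+(S-s)\rho^{-1-\sigma}\big)ds\le Q\tau\int_0^S(S-s)^{-\sigma}ds\le Q\tau,
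$$

because $\sigma<1$. Thus (4.4) holds with $\kappa=1$.

**Step 4: Identification of the limit.** By (4.4), there is a finite set $X'\subset\mathbb S^1$, independent of $\tau$, such that the scheme enters a trap whenever $\operatorname{dist}(v_0,X')\ge Q\tau^\kappa$.

Write $X=X(x_0)$. Consider the points of $X'\setminus X$, together with one chosen point in each component of $\mathbb S^1\setminus X$. From each of these finitely many directions, the flow enters a trap in finite time. Apply the finite-time error estimate of [15] to a smooth cutoff of $E$. It shows that, for small $\tau$, the scheme enters the same trap from a fixed neighborhood of that direction.

Consequently the scheme enters a trap from every direction in $\{\operatorname{dist}(v_0,X)\ge Q\tau^\kappa\}$. The sets of directions entering the different traps are open and disjoint, both for the flow and for the scheme. Both limits are therefore constant on each component of this set. They agree at its chosen point, which proves (b). ∎

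### 4.2. Examples

**Example 1: Sharpness of the count.** Let $E=\operatorname{Re}\big(z^{m+1}/(m+1)-z\big)$ and $z_0=0$. On each of the $m$ rays where $z^m\le0$, the function $g=z^m-1$ is negative. These rays have constant phase and contain no zero, so they are exceptional trajectories. The bound $m$ in Theorem 3.6 is attained.

**Example 2: Sharpness of the force bound.** Let $E=\frac12\operatorname{Re}z^2+\log|z|$, so that $g=z+1/z$. For real $z$ and $v=\pm i$, the scheme is $z\mapsto z-\tau\beta g(z)$. It has the two-cycle
$$z=\pm\sqrt{\tau\beta/(2-\tau\beta)},$$
on which $\|F\|\sim\sqrt{2/(\tau\beta)}$. The normalization factor $|1+2\tau\gamma-2\gamma/\beta|$ is nonzero for small $\tau>0$. The exponent $1/2$ in Theorem 4.1(a) thus cannot be increased under Assumption A.

## 5. Extension to constrained HiSD

For $k=1$ and $\beta=\gamma=1$, the constrained HiSD [12, 15] on the unit sphere $\mathbb S^2$ is

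$$
\dot x=(I-xx^\top-2vv^\top)F,\qquad\dot v=(I-xx^\top-vv^\top)Jv+xv^\top F,\tag{5.1}
$$

where $v$ is a unit tangent vector at $x$. We write $\operatorname{grad}E$ and $\operatorname{Hess}E$ for the Riemannian gradient and Hessian.

**Theorem 5.1.** *Let $E$ be harmonic for the Laplace–Beltrami operator on an open subset of $\mathbb S^2$. Along a solution of (5.1) in this set with nonconstant position,*
$$\arg\dot x+3\arg\operatorname{grad}E\tag{5.2}$$
*is constant, where angles are measured in a parallel frame. If the solution is periodic and its position traces a Jordan curve, this curve divides the area of the sphere in the ratio $1:7$ or $1:1$. Both ratios occur.*

*Proof.* The tangential part of $-J$ differs from $\operatorname{Hess}E$ by a scalar. So the covariant derivative of $v$ is $-(I-vv^\top)\operatorname{Hess}E\,v$. In a parallel frame, write $\operatorname{grad}E=\bar g$. As the Hessian is traceless, it has the form $u\mapsto\overline{qu}$. Then
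$$\dot x=v^2g,\qquad\dot g=qv^2g,\qquad\dot v=i\operatorname{Im}(qv^2)v,$$
and (5.2), which equals $2\arg v-2\arg g$, is constant.

Conversely, take a regular curve of noncritical points on which (5.2) is constant. Parametrize it with speed $|g|$ and define $v$ by $\dot x=v^2g$. The second equation holds by the chain rule, and the third follows from (5.2). So the curve is a trajectory.

Let a regular Jordan curve of noncritical points bound a disc of area $A$. Let $j\in\mathbb Z$ be the winding number of $\operatorname{grad}E$ along the curve, relative to a frame on the disc. By the Gauss–Bonnet theorem, a parallel frame turns by $A$ relative to that frame. The increment of (5.2) is therefore
$$(2\pi-A)+3(2\pi j-A).$$
It vanishes exactly when $A=\pi(1+3j)/2$. Since $0<A<4\pi$, the possible areas are $\pi/2$, $2\pi$ and $7\pi/2$.

For existence, let $\xi$ be a stereographic coordinate. Take $E=\operatorname{Re}\xi$ with the circle $|\xi|^2=1/7$, for which $(A,j)=(\pi/2,0)$. Or take $E=\log|\xi|$ with the circle $|\xi|=1$, for which $(A,j)=(2\pi,1)$. In each case both angles in (5.2) are affine functions of arclength, and the total increment of (5.2) is zero. So (5.2) is constant and the circle is a trajectory. The vector $v$ returns after at most two circuits. ∎

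## 6. Concluding remarks

For planar harmonic energies, the factors discarded by the Gram–Schmidt step record the size of the force, and the angular companion of this law determines the trajectory. Under Assumption A this gives convergence outside finitely many initial directions. When the saddles are nondegenerate, it also shows that the scheme selects the same saddle outside small arcs of directions.

The convergence results are confined to $d=2$ and $k=1$, and Theorem 2.1 shows that the endpoint law has no analogue near a nondegenerate saddle in higher dimension. Lemmas 3.1 and 3.2, however, hold for arbitrary planar energies, so they could yield explicit conditions on $\Delta E$ that exclude the cycling found in [7]. We do not know whether $\kappa=1$ in Theorem 4.1 holds at every initial position.
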